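# Ranking Is Easier Than Measuring

Claude

*Autonomous unpublished manuscript*

### Minimax Rates for Disentangling Utility from Engagement under Adaptive Recommendation

**Abstract.** The times at which a user returns to a platform carry information about the utility of its content. Agarwal, Usunier, Lazaric and Nickel (2024) model these times by a Hawkes process with a fast impulsive component and a slow utility component. They show that the two can be identified when recommendations do not react to past arrivals. We remove this restriction and determine how much data the separation takes. Let $d$ be the embedding dimension and $\Delta$ the gap between the decay rates. After $n$ sessions, the worst-case error in utility is of order $(\sqrt d/\Delta+\Delta^{-3})/\sqrt n$. For relative utility, which suffices for ranking, it is only $(\sqrt d/\Delta+\Delta^{-2})/\sqrt n$. A platform that learns while it recommends has minimax regret $(d/\Delta+\Delta^{-2})\sqrt n$. Our upper and lower bounds match up to logarithmic factors and extend to any fixed number of time scales. They require no stationarity, no exploration condition and no knowledge of $\Delta$.

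## 1 Introduction

Clicks and watch time mix what users value with what they find hard to resist. Kleinberg et al. (2022) describe this through an impulsive *System-1* and a deliberate *System-2*, and show that optimizing engagement can lower utility. Agarwal et al. (2024) propose to separate the two systems using return times. In their model, each session raises the arrival rate through a quickly decaying System-1 term and a slowly decaying System-2 term. Their main theorem states that these terms are identifiable, and they deduce consistency of the maximum likelihood estimator (MLE).

However, that theorem assumes that sessions do not depend on earlier arrival times, a condition its authors regard as essential. Any platform that acts on its utility estimates violates it. The theorem also gives no rate, although the accompanying experiments show the error growing sharply as the decay rates approach each other. Two questions remain:

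- *Can utility be recovered when recommendations adapt to the user's behavior?*
- *How many sessions does it take to measure utility, and how many to recommend well?*

We answer both for any fixed number $K\ge2$ of time scales. The dual system model is the case $K=2$. Our contributions are as follows.

- We give a necessary and sufficient condition for identifiability under every adaptive policy and every positive one-to-one link. For affine links we prove strong consistency of the MLE under a polylogarithmic exploration condition. See Section 3.
- Our main result is a finite-sample version of identifiability that holds under every policy. It yields a recommendation rule with near-optimal regret. The rates are listed below. See Sections 3 and 4.
- We prove that every term in these rates is necessary. See Section 5.

| Task | Minimax rate, up to logarithms |
|---|---|
| Utility (root mean square error) | $\big(\sqrt d\,\Delta^{-(K-1)}+\Delta^{-(2K-1)}\big)/\sqrt n$ |
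| Relative utility (root mean square error) | $\big(\sqrt d\,\Delta^{-(K-1)}+\Delta^{-(2K-2)}\big)/\sqrt n$ |
| Utility regret | $\big(d\,\Delta^{-(K-1)}+\Delta^{-(2K-2)}\big)\sqrt n$ |

Each rate is capped at its trivial value. The first two rows are for $n\ge d^2\Delta^{-(2K-2)}$ and for the least favorable sequence of sessions.

## 2 Preliminaries and Problem Setup

### 2.1 The Recommender Model with Adaptive Sessions

A user arrives at times $t_1<t_2<\cdots$, and we set $t_0=0$ and $\tau_i=t_{i+1}-t_i$. The session at time $t_i$ is summarized by an observed vector $x_i\in\mathbb R^d$ with Euclidean norm $|x_i|\le1$. System $k\in\{1,\dots,K\}$ has an embedding $u_k$, a decay rate $\beta_k$ and an infectivity $\alpha_k(x)=\phi_k(u_k^\top x)$, where the link $\phi_k$ is known. We order the rates as $\beta_1\ge\dots\ge\beta_K>0$ and call $\alpha_K(x)$ the *utility* of session $x$. With a base intensity $\mu>0$, the unknown parameter is $\theta=(\mu,\beta_1,\dots,\beta_K,u_1,\dots,u_K)$.

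Let $(\mathcal F_i)$ be a filtration to which $(t_i,x_i)$ is adapted. Given $\mathcal F_i$, the waiting time $\tau_i$ has hazard and density

$$
\lambda_i^\theta(s)=\mu+\sum_{j=1}^{i}\sum_{k=1}^K\alpha_k(x_j)\,\beta_k e^{-\beta_k(s+t_i-t_j)},\qquad
p_i^\theta(s)=\lambda_i^\theta(s)\,e^{-\int_0^s\lambda_i^\theta}. \tag{1}
$$

For $K=2$ this is the Hawkes intensity of Agarwal et al. (2024). The mechanism that produces the $x_i$ is called the *policy*. It may use $t_i$, the whole history, side information and randomization. The log-likelihood after $n$ sessions is $\ell_n(\theta)=\sum_{i=0}^n\log p_i^\theta(\tau_i)$.

Unmarked quantities refer to the true parameter $\theta$. Primes mark the same quantities computed from the same data under a candidate $\theta'$. Dots denote derivatives.

### 2.2 Goal

For a function $f$ of the session, let $\|f\|_n^2=\sum_{i=1}^n|f(x_i)|^2$, and use the same notation for sequences. Thus $\|f\|_n/\sqrt n$ is a root mean square. We want to estimate the utility $\alpha_K$ and the *relative utility*

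$$
U_n(x)=\frac{\alpha_K(x)}{\alpha_K(\bar x_n)},\qquad \bar x_n=\frac1n\sum_{i=1}^n x_i .
$$

Both functions rank sessions in the same way.

We also want to recommend well. At time $t_i$ the platform receives a finite nonempty menu $\mathcal X_i$ in the unit ball, possibly chosen by an adaptive adversary, and picks $x_i\in\mathcal X_i$. It observes only return times. Its regret is

$$
\mathrm{Reg}_N=\sum_{i=1}^N\Big(\max_{x\in\mathcal X_i}\alpha_K(x)-\alpha_K(x_i)\Big).
$$

## 3 Identifiability, Rates and Consistency

We begin with the qualitative question, which has a short answer.

**Definition 1 (Identifiability).** A candidate $\theta'$ is *compatible* with the law of $(t_i,x_i)_{i\ge1}$ if, for every $i\ge0$, the conditional density of $\tau_i$ given $(t_j,x_j)_{1\le j\le i}$ is $p_i'$. The parameter is *identifiable* if it is the only compatible candidate.

**Theorem 1.** *Suppose the links are positive and one-to-one, and consider parameters with distinct decay rates. Under any policy, let $\mathcal S$ be the smallest subspace that almost surely contains every $x_i$. Then $\theta'$ is compatible if and only if $\mu'=\mu$, $\beta'_k=\beta_k$ and $u_k'-u_k\perp\mathcal S$ for all $k$. In particular, when the embeddings range over an open set, $\theta$ is identifiable if and only if $\mathcal S=\mathbb R^d$.*

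*Proof.* Compatibility means that almost surely $\lambda_i'=\lambda_i$ on $[0,\infty)$ for all $i$. The case $i=0$ gives $\mu'=\mu$. For $i\ge1$,

$$
\lambda_i(s)-\lambda_{i-1}(\tau_{i-1}+s)=\sum_k\alpha_k(x_i)\beta_ke^{-\beta_ks}.
$$

Distinct exponentials are linearly independent, and all coefficients are positive. Hence $\beta_k'=\beta_k$ and $\alpha_k'(x_i)=\alpha_k(x_i)$. Since the links are one-to-one, $(u_k'-u_k)^\top x_i=0$ almost surely. The converse follows from (1). ∎

For rates, we use the affine links of Agarwal et al. (2024) and a compact parameter set.

**Assumption 1.** The infectivities are $\alpha_k(x)=c_k+u_k^\top x$ with known $c_k$. The set $\Theta$ consists of all parameters with

$$
\mu_-\le\mu\le\mu_+,\qquad \beta_+\ge\beta_1\ge\dots\ge\beta_K\ge\beta_-,\qquad |u_k|\le r .
$$

Here $\mu_->0$, $0<\beta_-<\beta_+$, $0<r<\min_kc_k$ and $\rho:=\sum_k(c_k+r)<1$.

The last two conditions keep infectivities positive and the process subcritical. For $K=2$, the link $(1+z)/4$ with embeddings of norm below one corresponds, after rescaling, to $c_k=1/4$ and $r<1/4$.

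**Assumption 2.** The true parameter lies in $\Theta_\Delta=\{\theta\in\Theta:\beta_k-\beta_{k+1}\ge\Delta\text{ for all }k<K\}$ for some $\Delta\in(0,1]$.

Our procedures search over all of $\Theta$ and do not use $\Delta$.

Below, $c$ and $C$ are positive constants that depend only on $K$ and the constants in Assumption 1. They may change from line to line. Fix a horizon $N$ and $\delta\in(0,1)$, and let $\Lambda=\log(eN/\delta)$. We write $f\lesssim g$ for $f\le C\Lambda^Cg$. The symbols $\Gamma,\Gamma_0,\Gamma_1,\Gamma_2$ denote factors of the form $C\Lambda^C\ge1$.

It is convenient to encode the excitation by measures on the decay rates. Let

$$
a_k(x)=\beta_k^2\alpha_k(x),\qquad A_{k,0}=0,\qquad A_{k,i}=a_k(x_i)+e^{-\beta_k\tau_{i-1}}A_{k,i-1}. \tag{2}
$$

For a function $f(b)$, put $\nu_x(f)=\sum_ka_k(x)f(\beta_k)$ and $\sigma_i(f)=\sum_kA_{k,i}f(\beta_k)$. Then $\lambda_i(s)=\mu+\sigma_i(e^{-bs}/b)$. Define the moment vectors and the moment error

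$$
m(x)=\big(\nu_x(b^j)\big)_{j=0}^{2K-1},\qquad M_i=\big(\sigma_i(b^j)\big)_{j=0}^{2K-1},\qquad R(x)=|m'(x)-m(x)| .
$$

The next lemma contains all the probability needed for the upper bounds. The set $\mathcal L_n$ in it is a likelihood level set, and $\mathcal C_n$ imposes additional moment tests. The construction and proof are in the Appendix.

**Lemma 1.** *There are compact sets $\mathcal C_n\subseteq\mathcal L_n\subseteq\Theta$, determined by $x_1,\dots,x_n$, $t_1,\dots,t_{n+1}$, $N$ and $\delta$, such that $\mathcal L_n$ contains every MLE. There are also adapted vectors $\tilde M_i\in\mathbb R^{2K}$. Let $\mathcal W$ consist of the sequence $w_i\equiv1$ and the sequences*

$$
w_i=\mathrm{clip}_{[-1,1]}\langle v,\tilde M_i\rangle,\qquad v\in N^{-1}\mathbb Z^{2K}\cap[-N,N]^{2K}.
$$

*Under Assumption 1 and any policy, with probability at least $1-\delta$, the following hold for all $1\le n\le N$.*

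*(a) $\theta\in\mathcal C_n$, and $c\le A'_{k,n}\lesssim1$ for all $k$ and all $\theta'\in\Theta$.*

*(b) For $\theta'\in\mathcal L_n$, we have $\sqrt n\,|\mu'-\mu|+\|M'-M\|_n+\|R\|_n\lesssim\sqrt d$.*

*(c) $|\tilde M_n|\lesssim1$ and $\|\tilde M-M\|_n\lesssim\sqrt d$.*

*(d) For $\theta'\in\mathcal C_n$ and $w\in\mathcal W$, we have $\big|\sum_{i=1}^nw_i(M_i'-M_i)\big|\lesssim\|w\|_n+d$.*

Part (b) alone would bound the sum in (d) by $\sqrt d\,\|w\|_n$. The additive form in (d) is what separates the dimension from the high powers of $1/\Delta$ in our main theorem.

**Theorem 2.** *Under Assumptions 1 and 2 and any policy, the following hold for all $1\le n\le N$ and all $k$ on the event of Lemma 1.*

*(i) Every $\theta'\in\mathcal C_n$ satisfies*

$$
\|U_n'-U_n\|_n\lesssim\Psi:=\frac{\sqrt d}{\Delta^{K-1}}+\frac1{\Delta^{2K-2}} .
$$

*(ii) If $n\ge d^2$, every $\theta'\in\mathcal C_n$ satisfies*

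$$
\|\alpha_k'-\alpha_k\|_n\lesssim\frac{\sqrt d}{\Delta^{K-1}}+\frac1{\Delta^{2K-1}},\qquad |\beta_k'-\beta_k|\lesssim\frac1{\Delta^{2K-2}\sqrt n}.
$$

*(iii) Every $\theta'\in\mathcal L_n$, and so every MLE, satisfies*

$$
\|\alpha_k'-\alpha_k\|_n\lesssim\frac{\sqrt d}{\Delta^{2K-1}},\qquad |\beta_k'-\beta_k|\lesssim\frac{\sqrt{d/n}}{\Delta^{2K-2}},\qquad|\mu'-\mu|\lesssim\sqrt{d/n}.
$$

*Proof.* Let $\bar\sigma=\frac1n\sum_{i=1}^n\sigma_i$. Its weights satisfy $c\le\bar A_k\lesssim1$, and so do those of $\bar\sigma'$. Put $\eta=\big|\frac1n\sum_{i=1}^n(M_i'-M_i)\big|$. By Lemma 1(b) and (d),

$$
\eta\lesssim\sqrt{d/n}\ \text{ on }\mathcal L_n,\qquad \eta\lesssim n^{-1/2}+d/n\ \text{ on }\mathcal C_n. \tag{3}
$$

Every polynomial $f$ of degree at most $2K-1$ with coefficients bounded by $C$ satisfies

$$
|\bar\sigma'(f)-\bar\sigma(f)|\le C\eta. \tag{4}
$$

We use the polynomials

$$
\omega(b)=\prod_l(b-\beta_l),\quad q(b)=\prod_l(b-\beta_l'),\quad \omega_k(b)=\frac{\omega(b)}{b-\beta_k},\quad q_k(b)=\frac{q(b)}{b-\beta_k'} .
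$$

Note that $|\omega_k(\beta_k)|\ge\Delta^{K-1}$.

**Step 1: decay rates and infectivities.** Applying (4) to $q\omega_k$ gives $|q(\beta_k)\omega_k(\beta_k)|\le C\eta$. Hence

$$
|q(\beta_k)|\le C\eta\Delta^{1-K},\qquad \varepsilon:=\max_k\Big|\frac{q(\beta_k)}{\omega_k(\beta_k)}\Big|\le C\eta\Delta^{2-2K}.
$$

Lagrange interpolation of $q-\omega$ gives

$$
\frac{q(b)}{\omega(b)}=1+\sum_k\frac{q(\beta_k)}{\omega_k(\beta_k)(b-\beta_k)} .
$$

If $\varepsilon=0$, then $q=\omega$. Otherwise $|q/\omega-1|\le1/2$ outside the complex discs of radius $2K\varepsilon$ around the $\beta_k$. By Rouché's theorem, each component of the union of these discs contains equally many roots of $q$ and $\omega$. Both lists of roots are real and sorted, so

$$
|\beta_k'-\beta_k|\le4K^2\varepsilon\le C\eta\Delta^{2-2K}. \tag{5}
$$

We claim that for $|x|\le1$,

$$
|\alpha_k'(x)-\alpha_k(x)|\le C\Delta^{1-K}R(x)+C\eta\Delta^{1-2K}. \tag{6}
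$$

If $4K^2\varepsilon>\Delta/4$, then $\eta\Delta^{1-2K}\ge c$ and the claim is trivial. Otherwise $|\beta_k'-\beta_l'|$ and $|\beta_k'-\beta_l|$ are at least $\Delta/2$ for $l\ne k$. The polynomial $g_k=q_k/q_k(\beta_k')$ then has coefficients at most $C\Delta^{1-K}$, and for $l\ne k$,

$$
|g_k(\beta_l)|=\frac{|q(\beta_l)|}{|\beta_l-\beta_k'|\,|q_k(\beta_k')|}\le C\eta\Delta^{1-2K}.
$$

Since $\sum_lg_l=1$, the same bound holds for $|g_k(\beta_k)-1|$. Now $a_k'(x)=\nu_x'(g_k)$ differs from $\nu_x(g_k)$ by at most $C\Delta^{1-K}R(x)$. This gives (6) for $a_k$, and (5) transfers it to $\alpha_k$. Parts (ii) and (iii) follow from (3), (5), (6) and Lemma 1(b).

For part (i), let $\theta'\in\mathcal C_n$. Relative utilities are bounded by $C$, so we may assume $\sqrt n\ge\Gamma_1\Psi$ for a factor $\Gamma_1$ of our choice. By (3), we can choose it so that

$$
\eta\le c\,\Delta^{2K-2},\qquad \sqrt n\,\eta\lesssim1+\sqrt d\,\Delta^{K-1}=\Delta^{2K-2}\Psi, \tag{7}
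$$

with $c$ as small as required below. In this regime (5) need not locate the decay rates to within $\Delta$, so a different argument is needed.

**Step 2: the slowest candidate rate.** Since $q_K$ is monic of degree $K-1$, we have $\sum_kq_K(\beta_k)/\omega_k(\beta_k)=1$. Hence $\max_k|q_K(\beta_k)|\ge\Delta^{K-1}/K$. Applying (4) to $q_K^2$ and using (7),

$$
\bar A_K'\,q_K(\beta_K')^2\ge\bar\sigma(q_K^2)-C\eta\ge c\max_kq_K(\beta_k)^2 .
$$

Thus $g=q_K/q_K(\beta_K')$ is well defined, and

$$
|q_K(\beta_K')|\gtrsim\Delta^{K-1},\qquad \max_k|g(\beta_k)|\lesssim1. \tag{8}
$$

Next let $\pi(b)=\prod_{l\le K-2}(b-\beta_l)^2$. The polynomial $(b-\beta_K')\pi(b)$ is nonnegative at every $\beta_l'$. So (4) gives

$$
(\beta_{K-1}-\beta_K')\big[\bar A_{K-1}\pi(\beta_{K-1})+\bar A_K\pi(\beta_K)\big]\ge(\beta_{K-1}-\beta_K)\bar A_K\pi(\beta_K)-C\eta .
$$

As $\pi(\beta_K)\ge\Delta^{2K-4}$, the right side is at least $\frac12\Delta\bar A_K\pi(\beta_K)$ by (7). Since $\pi(\beta_{K-1})\le\pi(\beta_K)$, we conclude that

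$$
\beta_{K-1}-\beta_K'\gtrsim\Delta. \tag{9}
$$

**Step 3: cancelling the common scale.** Define

$$
D_k(x)=a_k(x)a_K(\bar x_n)-a_k(\bar x_n)a_K(x),\qquad F(x)=\sum_{k<K}g(\beta_k)D_k(x).
$$

By (8), $a_K'(x)=\nu'_x(g)$ satisfies $|a_K'(x)-\nu_x(g)|\lesssim\Delta^{1-K}R(x)$. Moreover,

$$
U_n'(x)-U_n(x)=\frac{a_K'(x)a_K(\bar x_n)-a_K'(\bar x_n)a_K(x)}{a_K'(\bar x_n)a_K(\bar x_n)},\qquad
\nu_x(g)a_K(\bar x_n)-\nu_{\bar x_n}(g)a_K(x)=F(x).
$$

The term involving $g(\beta_K)$ has cancelled. The function $R$ is convex, so $R(\bar x_n)\le\|R\|_n/\sqrt n\lesssim\sqrt{d/n}$. Therefore, for all $|x|\le1$,

$$
|U_n'(x)-U_n(x)|\lesssim\Delta^{1-K}\big(R(x)+\sqrt{d/n}\big)+|F(x)|. \tag{10}
$$

It remains to prove

$$
\|F\|_n\lesssim\Psi. \tag{11}
$$

The idea is that $D_k$ is large only if the sessions vary in their mix of systems $k$ and $K$. That same variation forces $g(\beta_k)$ to be small.

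**Step 4: from sessions to accumulated excitation.** Fix $k<K$ with $g(\beta_k)\ne0$, and let

$$
f(b)=q(b)\prod_{l\ne k,K}(b-\beta_l),\qquad Q=\max\{|f(\beta_k)|,|f(\beta_K)|\}.
$$

This polynomial has degree $2K-2$. It vanishes at every $\beta_l'$ and at every $\beta_l$ with $l\ne k,K$. By (8) and (9), $|f(\beta_k)|\gtrsim|g(\beta_k)|\Delta^{2K-2}$, so $Q>0$. Applying (4) to $(b-\beta_K)f$ and to $(b-\beta_k)f$ bounds $Q(\beta_k-\beta_K)$. Together,

$$
|g(\beta_k)|\lesssim\min\{1,\,Q\Delta^{2-2K}\},\qquad Q\,(\beta_k-\beta_K)\le C\eta. \tag{12}
$$

Put $s_l=f(\beta_l)/Q$ and

$$
\zeta(x)=s_ka_k(x)+s_Ka_K(x),\qquad z_i=s_kA_{k,i}+s_KA_{K,i}.
$$

One of $|s_k|$ and $|s_K|$ equals one, and

$$
s_kD_k(x)=\zeta(x)a_K(\bar x_n)-\zeta(\bar x_n)a_K(x),\qquad s_KD_k(x)=a_k(x)\zeta(\bar x_n)-a_k(\bar x_n)\zeta(x).
$$

Since $\zeta$ is affine, $\sqrt n\,|\zeta(\bar x_n)|\le\|\zeta\|_n$. Hence $\|D_k\|_n\le C\|\zeta\|_n$. By (2),

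$$
\zeta(x_i)=z_i-e^{-\beta_K\tau_{i-1}}z_{i-1}-s_kA_{k,i-1}\big(e^{-\beta_k\tau_{i-1}}-e^{-\beta_K\tau_{i-1}}\big).
$$

The last bracket has absolute value at most $C(\beta_k-\beta_K)$. Thus $\|D_k\|_n\lesssim\|z\|_n+\sqrt n(\beta_k-\beta_K)$. With (12) and (7), this gives

$$
|g(\beta_k)|\,\|D_k\|_n\lesssim|g(\beta_k)|\,\|z\|_n+\Psi. \tag{13}
$$

**Step 5: choosing a moment test.** We have $z_i=\langle v^*,M_i\rangle$, where $v^*$ is the coefficient vector of $s_k\omega_k/\omega_k(\beta_k)+s_K\omega_K/\omega_K(\beta_K)$. For $\Gamma_1$ large enough, $|v^*|\le C\Delta^{1-K}\le N$. Let $Z=\max\{1,|z_1|,\dots,|z_n|\}\lesssim1$. Take the sequence $w\in\mathcal W$ whose grid point $v$ is nearest to $v^*/Z$. This choice may depend on the data, because Lemma 1 holds for all of $\mathcal W$ at once. Clipping is 1-Lipschitz and fixes $z_i/Z$, so Lemma 1(c) gives

$$
\|Zw-z\|_n\le\Gamma_2\sqrt d\,\Delta^{1-K}.
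$$

If $\|z\|_n\le2\Gamma_2\sqrt d\,\Delta^{1-K}$, then $|g(\beta_k)|\,\|z\|_n\lesssim\Psi$ by (12).

Otherwise $Z\sum_iw_iz_i\ge\frac12\|z\|_n^2$ and $\|w\|_n\le2\|z\|_n$. Since $Qz_i=\sigma_i(f)-\sigma_i'(f)$, Lemma 1(d) gives $Q\|z\|_n^2\lesssim\|z\|_n+d$. Hence

$$
Q\|z\|_n\lesssim1+\sqrt d\,\Delta^{K-1}=\Delta^{2K-2}\Psi ,
$$

and (12) again gives $|g(\beta_k)|\,\|z\|_n\lesssim\Psi$.

Summing (13) over $k<K$ proves (11). Part (i) follows from (10), (11) and Lemma 1(b). ∎

Consistency under adaptive recommendation is now immediate.

**Theorem 3.** *Under Assumptions 1 and 2 and any policy, the MLE of $(\mu,\beta_1,\dots,\beta_K)$ converges almost surely to the true value. There is a constant $C$ such that the MLE of every $u_k$ does so too, almost surely on the event*

$$
\lambda_{\min}\Big(\sum_{i=1}^nx_ix_i^\top\Big)\Big/(\log n)^C\to\infty .
$$

*Proof.* Apply Theorem 2(iii) with $N=n$ and $\delta=(n+1)^{-2}$, and use the Borel–Cantelli lemma. For the embeddings, use $\lambda_{\min}(\sum_{i\le n} x_ix_i^\top)\,|u_k'-u_k|^2\le\|\alpha_k'-\alpha_k\|_n^2$. ∎

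## 4 Utility Maximization

We apply the optimism principle of linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011) to *relative* utility. The platform chooses $x_1$ arbitrarily, and afterwards

$$
x_{n+1}\in\operatorname*{arg\,max}_{x\in\mathcal X_{n+1}}\ \max_{\theta'\in\mathcal C_n}\frac{\alpha_K'(x)}{\alpha_K'(\bar x_n)} . \tag{14}
$$

If $\mathcal C_n$ is empty, the choice is arbitrary.

**Theorem 4.** *Under Assumptions 1 and 2, for any adaptively chosen menus, rule (14) satisfies with probability at least $1-\delta$*

$$
\mathrm{Reg}_N\lesssim\Big(\frac d{\Delta^{K-1}}+\frac1{\Delta^{2K-2}}\Big)\sqrt N .
$$

*Proof.* Work on the event of Lemma 1. The rounds $n+1$ with $\sqrt n<\Gamma_1\Psi$ cost at most $\min\{N,1+\Gamma_1^2\Psi^2\}\lesssim\Psi\sqrt N$ in total.

In any other round, let $\theta'$ attain the maximum in (14). Since $\theta\in\mathcal C_n$ and $\alpha_K(\bar x_n)\le1$, the regret of this round is at most $U_n'(x_{n+1})-U_n(x_{n+1})$. We bound it by (10). Let $y_i=(1,x_i)$ and $a(x)=(a_k(x))_{k\le K}$, and set

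$$
V_n=I+\sum_{i=1}^ny_iy_i^\top,\qquad J_n=I+\sum_{i=1}^na(x_i)a(x_i)^\top .
$$

Each coordinate of $m'(x)-m(x)$ is a linear form in $(1,x)$ whose coefficient vector has norm at most $C$. By Lemma 1(b), that vector has $V_n$-norm $\lesssim\sqrt d$. Likewise, $F(x)$ is a linear form in $a(x)$, and its coefficient vector has $J_n$-norm $\lesssim\Psi$ by (8) and (11). By Cauchy–Schwarz, the regret of the round is

$$
\lesssim\sqrt d\,\Delta^{1-K}\big(\|y_{n+1}\|_{V_n^{-1}}+n^{-1/2}\big)+\Psi\,\|a(x_{n+1})\|_{J_n^{-1}} .
$$

The identity $\det V_{n+1}=(1+\|y_{n+1}\|_{V_n^{-1}}^2)\det V_n$ gives the usual elliptical potential bound

$$
\sum_{n<N}\|y_{n+1}\|^2_{V_n^{-1}}\le C\log\det V_N\lesssim d .
$$

As $J_n$ has dimension $K$, the same argument gives $\sum_{n<N}\|a(x_{n+1})\|^2_{J_n^{-1}}\lesssim1$. Summing with Cauchy–Schwarz yields $\mathrm{Reg}_N\lesssim(d\Delta^{1-K}+\Psi)\sqrt N$. ∎

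All our losses are bounded per session. Taking $\delta=1/(N+1)$ therefore turns Theorems 2 and 4 into bounds in expectation, with any point of $\mathcal C_n$ as the estimator (or any point of $\Theta$ if $\mathcal C_n$ is empty).

## 5 Lower Bounds

In this section, estimators take values in $\Theta$. Estimators and policies may use the observed data and independent randomness, and may know $\Delta$.

**Theorem 5.** *Under Assumption 1 there are $c,\Delta_0>0$ such that the following hold for all $d\ge2$ and $0<\Delta\le\Delta_0$.*

*(i) If $n\ge d^2\Delta^{2-2K}$, there is a deterministic session sequence for which every estimator has*

$$
\sup_{\theta\in\Theta_\Delta}\mathbb E\|\hat U_n-U_n\|_n\ge c\min\big\{\sqrt n,\ \sqrt d\,\Delta^{1-K}+\Delta^{2-2K}\big\}.
$$

*(ii) For the same $n$, there is a deterministic session sequence for which every estimator has*

$$
\sup_{\theta\in\Theta_\Delta}\mathbb E\|\hat\alpha_K-\alpha_K\|_n\ge c\min\big\{\sqrt n,\ \sqrt d\,\Delta^{1-K}+\Delta^{1-2K}\big\}.
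$$

*(iii) For every $n$, there is a fixed finite menu for which every policy has*

$$
\sup_{\theta\in\Theta_\Delta}\mathbb E\,\mathrm{Reg}_n\ge c\min\big\{n,\ (d\,\Delta^{1-K}+\Delta^{2-2K})\sqrt n\big\}.
$$

We prove the two terms of each bound separately and keep the harder instance. The reductions to testing are those of Assouad and Le Cam (see Tsybakov, 2009). Fix $\mu$ and let $\beta_0=(\beta_-+\beta_+)/2$. Lemma 5 in the Appendix provides the following fact.

> $(\ast)$ If two parameters share $\mu$ and have $R(x)\le c/\sqrt n$ on every available session, then any test between them based on $n$ sessions has average error at least $1/4$.

### 5.1 Effect of the dimension

For $\mathbf s\in\{\pm1\}^d$, set

$$
\beta_k=\beta_0+(K-k)\Delta,\qquad u_k=(-1)^{K-k}\binom{K-1}{K-k}\epsilon\,\mathbf s,\qquad \epsilon=c\min\big\{d^{-1/2},\ \sqrt{d/n}\,\Delta^{1-K}\big\}.
$$

These parameters lie in $\Theta_\Delta$ when $c$ and $\Delta_0\le1/2$ are small. We use sessions whose coordinates are bounded by $d^{-1/2}$ in absolute value. Flipping one sign of $\mathbf s$ changes the $j$-th coordinate of $m(x)$ by at most $2\epsilon/\sqrt d$ times a finite difference of $b^{j+2}$ of order $K-1$ and step $\Delta$. So $R(x)\le C\epsilon\Delta^{K-1}/\sqrt d$, and $(\ast)$ applies. For uniform $\mathbf s$, every guess of any one sign is therefore wrong with probability at least $1/4$.

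For regret, take the menu $\{\pm d^{-1/2}\}^d$. Since $u_K=\epsilon\mathbf s$, each wrong sign in $x_i$ costs $2\epsilon/\sqrt d$. The average regret is at least $n\epsilon\sqrt d/2\ge c\min\{n,\,d\Delta^{1-K}\sqrt n\}$.

For estimation, take a Hadamard matrix whose order is a power of two in $[d,2d)$. Keep $d$ columns and scale by $d^{-1/2}$. Cycle through the rows and their negatives for as many complete cycles as fit, and set the remaining sessions to zero. Since $n\ge4d$, we get $\bar x_n=0$ and $\sum_ix_ix_i^\top\succeq\frac n{2d}I$. Averaging over $\mathbf s$,

$$
\mathbb E|\hat u_K-u_K|\ge d^{-1/2}\,\mathbb E\|\hat u_K-u_K\|_{\ell_1}\ge\epsilon\sqrt d/4 .
$$

Hence $\mathbb E\|\hat\alpha_K-\alpha_K\|_n\ge c\,\epsilon\sqrt n\ge c\sqrt d\,\Delta^{1-K}$. The same bound holds for $U_n$, which here equals $\alpha_K/c_K$.

### 5.2 Effect of the gap between decay rates

We move along a curve on which all moments but the highest stay fixed. Such curves are a standard source of hard instances for Prony systems and mixtures (Akinshin et al., 2017; Wu and Yang, 2020).

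Consider the map $(\chi,\xi)\mapsto\big(\sum_k\chi_k\xi_k^j\big)_{j=0}^{2K-1}$ at the point $\chi_k=c_k$, $\xi_k=2(K-k)$. Its Jacobian is invertible by uniqueness of Hermite interpolation. So there is a smooth curve $(\chi(\epsilon),\xi(\epsilon))$ through this point on which the moments of order at most $2K-2$ are constant and the last moment increases by $\epsilon$. The curve does not depend on $\Delta$.

At $\epsilon=0$, for any polynomial $f$ of degree at most $2K-1$, the sum

$$
\sum_k\big(\dot\chi_kf(\xi_k)+c_k\dot\xi_k\dot f(\xi_k)\big)
$$

equals the coefficient of degree $2K-1$ in $f$. Let $\pi(t)=\prod_{l<K}(t-\xi_l(0))^2$, and recall that $\xi_K(0)=0$. Taking $f=t\pi$ gives $c_K\dot\xi_K\pi(0)=1$. Taking $f=\pi$ gives $\dot\chi_K\pi(0)=-c_K\dot\xi_K\dot\pi(0)$, where $\dot\pi(0)<0$. Hence

$$
\dot\xi_K(0)>0,\qquad\dot\chi_K(0)>0. \tag{15}
$$

Let $e_1,e_2$ be the first two coordinate vectors, and let $h>0$ be a small constant. Define $\theta_\epsilon$, with embeddings supported on these two coordinates, by

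$$
\beta_k=\beta_0+\Delta\xi_k(\epsilon),\qquad\alpha_k(e_1)=\chi_k(\epsilon),\qquad\alpha_k(e_2)=\chi_k(\epsilon)\big(1+h\xi_k(\epsilon)\big).
$$

Then $\theta_\epsilon\in\Theta_\Delta$ when $|\epsilon|$, $h$ and $\Delta_0$ are small. Expand $m(e_1)$ and $m(e_2)$ in powers of $\Delta$. The coefficients of $\Delta^l$ are fixed multiples of $\sum_k\chi_k\xi_k^l$ and $\sum_k\chi_k(\xi_k^l+h\xi_k^{l+1})$, respectively. These do not depend on $\epsilon$ for $l\le2K-2$ and $l\le2K-3$, respectively. For $\epsilon>0$, the pair $\theta_{\pm\epsilon}$ therefore has

$$
R(e_1)\le C\epsilon\Delta^{2K-1},\qquad R(e_2)\le C\epsilon\Delta^{2K-2}.
$$

For (ii), always show $e_1$ and take $\epsilon=c\min\{1,\Delta^{1-2K}/\sqrt n\}$. By (15), the two utility functions are at least $c\epsilon\sqrt n$ apart in $\|\cdot\|_n$. Fact $(\ast)$ gives the bound.

For (i) and (iii), take $\epsilon=c\min\{1,\Delta^{2-2K}/\sqrt n\}$, so that $(\ast)$ applies on $\{e_1,e_2\}$. Under $\theta_{\pm\epsilon}$,

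$$
\frac{U_n(e_2)}{U_n(e_1)}=\frac{\alpha_K(e_2)}{\alpha_K(e_1)}=1+h\,\xi_K(\pm\epsilon).
$$

By (15), this ratio is at least $1+c\epsilon$ under one parameter and at most $1-c\epsilon$ under the other. On the menu $\{e_1,e_2\}$, each recommendation is thus a test whose failure costs at least $c\epsilon$. The average regret is at least $cn\epsilon$.

Finally, $U_n$ is bounded above and away from zero, so the two relative utilities differ by at least $c\epsilon$ at $e_1$ or at $e_2$. Alternating these two sessions separates them by $c\epsilon\sqrt n$ in $\|\cdot\|_n$. This completes the proof of Theorem 5. ∎

## 6 Discussion

**Ranking versus Measuring.** Take $K=2$ and fixed $d$, and ignore logarithms. Once $n\gg\Delta^{-4}$, rule (14) has vanishing regret per session, and relative utility is accurate on the sessions shown under any policy. Yet for $n\ll\Delta^{-6}$ there are session sequences on which no method estimates utility itself with small error.

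**The Cost of Adaptivity.** The estimation lower bounds use sessions fixed in advance, while the upper bounds allow every policy. In the range covered by Theorem 5, feedback from arrivals to recommendations therefore costs at most logarithmic factors in the worst case.

## 7 Limitations

**Scope of Optimality.** We do not optimize the logarithms or the dependence on $K$ and on the constants in Assumption 1. Particular session sequences can be easier than the worst case. For the plain MLE, our utility bound is optimal up to logarithms when $d$ is bounded, and we do not know whether it attains the additive rates.

**Computation and Modeling.** The results are statistical, and we claim no efficient implementation of (14). The rates assume affine links, known session vectors and a correctly specified model. Regret is counted per session, not per unit of time.

## 8 Related Work

The model and the identifiability question are due to Agarwal et al. (2024), who build on the consistency theory of Guo et al. (2018). Theorem 1 removes their independence and fixed-interval assumptions and confirms their expectation that a one-to-one link suffices. Theorems 2, 4 and 5 have no counterpart in their paper.

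Likelihood theory for stationary point processes goes back to Ogata (1978). The closest result we know for marked processes is by Clinet (2022). He proves asymptotic normality and convergence of moments for generalized exponential kernels with Markovian marks, under ergodicity and nondegeneracy conditions at a fixed parameter. Bonnet et al. (2024) prove identifiability for exponential kernels with i.i.d. marks.

Among quantitative results, Wang et al. (2020) construct confidence sets for excitation amplitudes. Linkerhägner et al. (2026) study network recovery with a known decay rate, and Mossel and Sridhar (2026) recover the graph of a non-stationary network. Herrera-Marín (2026) gives minimax bounds for the total branching ratio under long memory. To our knowledge, no earlier work gives the minimax cost of separating unknown time scales under adaptive marks, or the associated regret.

The exponents $2K-2$ for locations and $2K-1$ for weights of a single atomic measure are known in super-resolution (Batenkov et al., 2021). Wu and Yang (2020) prove related moment comparisons for mixtures, and Steps 1 and 2 use polynomial tests in that tradition. An additive split between dimension and mixture complexity appears for Gaussian mixtures in Doss et al. (2023). What we add is the faster rate for ratios of weights across sessions, and its proof under arbitrary adaptive sampling.

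The Appendix uses several standard tools. Exponential Lyapunov functions for Hawkes processes appear in Clinet (2022). The Hellinger bounds for likelihood and Bayesian prediction follow Zhang (2006) and Foster et al. (2021). Legendre kernels are described in Tsybakov (2009), and one-step bias correction in van der Vaart (1998).

## 9 Conclusion

Return times identify utility even when the platform adapts to them. We determined the worst-case cost of this inference, up to logarithms, in the number of sessions, the dimension and the gap between time scales. In the dimension-free term, ranking saves a full power of the gap over measuring, and optimism about relative utility turns this saving into near-optimal regret. Efficient algorithms and jointly learned item embeddings are natural next questions.

## Appendix A. Additional Lemmas on Confidence Sets and Divergence

Assumption 1 is in force throughout. We write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ and $S_i(s)=e^{-\int_0^s\lambda_i}$. Note that $S_i(s)\le e^{-\mu_-s}$. We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $1/\delta$ with probability at most $\delta$.

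**Lemma 2.** *Let $\nu,\nu'$ be measures with at most $K$ atoms each in $[\beta_-,\beta_+]$. Let $m,m'$ be their moment vectors of orders $0,\dots,2K-1$. Then every smooth $f$ satisfies*

$$
|\nu'(f)-\nu(f)|\le C\|f\|_{C^{2K-1}[\beta_-,\beta_+]}\,|m'-m| .
$$

*Proof.* Replace $f$ by its interpolating polynomial at the union of the atoms. This polynomial has degree at most $2K-1$. Its Newton coefficients are divided differences of $f$, which are bounded by $\|f\|_{C^{2K-1}}$. ∎

The next lemma controls bursts of arrivals. Let $\kappa=\beta_-/2$ and $L_i=\sum_{j=1}^ie^{-\kappa(t_i-t_j)}$.

**Lemma 3.** *Under any policy and any $\theta\in\Theta$, we have $\sup_i\mathbb Ee^{cL_i}\le C$.*

*Proof.* Let $\epsilon=(1-\rho)/2$ and

$$
W_i(s)=\epsilon L_ie^{-\kappa s}+\sum_{j=1}^i\sum_k\alpha_k(x_j)e^{-\beta_k(s+t_i-t_j)} .
$$

Then $\epsilon L_ie^{-\kappa s}\le W_i(s)\le L_ie^{-\kappa s}$, and

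$$
\dot W_i\le\mu-\lambda_i-\epsilon\kappa W_i,\qquad W_{i+1}(0)\le W_i(\tau_i)+1-\epsilon .
$$

Choose $\gamma>0$ with $e^{\gamma(1-\epsilon)}<1+\gamma$, and let $f=e^{\gamma W_i}$. We have $\dot f+\gamma\lambda_if\le\gamma f(\mu-\epsilon\kappa W_i)\le C$. The expectation $\mathbb E[f(\tau_i)\mid\mathcal F_i]$ equals both $\int f\lambda_iS_i$ and $f(0)+\int\dot fS_i$. Hence

$$
(1+\gamma)\,\mathbb E[f(\tau_i)\mid\mathcal F_i]=f(0)+\int_0^\infty(\dot f+\gamma\lambda_if)S_i\le f(0)+C .
$$

It follows that $\mathbb Ee^{\gamma W_{i+1}(0)}\le\frac{e^{\gamma(1-\epsilon)}}{1+\gamma}\big(\mathbb Ee^{\gamma W_i(0)}+C\big)$. Iterate from $W_0=0$. ∎

For $B=C\Lambda\ge1$, the event

$$
\mathcal E=\{L_i\le B\text{ and }\tau_i\le B\text{ for all }0\le i\le N\}
$$

therefore has probability at least $1-\delta/3$.

Let $P_i=\big(p_i^{(j)}(0)\big)_{j=0}^{2K}$. The $j$-th coordinate of $M_i$ is $(-1)^{j+1}\lambda_i^{(j+1)}(0)$, and $\lambda_i(s)=p_i(s)/(1-\int_0^sp_i)$. Hence $M_i=G(P_i)$ for a polynomial map $G$ that depends only on $K$. The next lemma shows that one waiting time gives a nearly unbiased estimate of $P_i$.

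**Lemma 4.** *There is a deterministic function $T:[0,\infty)\to\mathbb R^{2K+1}$ with $\sup|T|\lesssim1$ such that, whenever $L_i\le B$, every $\theta'\in\Theta$ satisfies*

$$
|P_i'|\lesssim1,\qquad\Big|\int Tp_i'-P_i'\Big|\lesssim\frac1N,
$$

$$
|P_i'-P_i|+|M_i'-M_i|+|\mu'-\mu|\lesssim H(p_i,p_i')+\frac1N .
$$

*Proof.* The function $p_i'$ is entire. On the complex disc of radius $1/B$ we have $|\lambda_i'|\le CB$, so $|p_i'|\le CB$. Cauchy's estimates give $|P_i'|\lesssim1$. They also show that on $[0,h]$, with $h=1/(2B)$, the Taylor polynomial of degree $D=2K+\lceil\log_2N\rceil$ has error at most $CB/N$.

Let $\varphi_0,\dots,\varphi_D$ be the orthonormal Legendre polynomials on $[0,h]$, and set

$$
T_j(s)=\mathbf 1\{s\le h\}\sum_{l=0}^D\varphi_l^{(j)}(0)\varphi_l(s).
$$

Then $\int T_jf=f^{(j)}(0)$ for every polynomial $f$ of degree at most $D$. On $[0,h]$ we have $|\varphi_l|\le\sqrt{(2l+1)/h}$. By Markov's polynomial inequality, each differentiation multiplies the supremum by at most $2D^2/h$. So $\sup|T|\lesssim1$, and the bias bound follows.

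For the last claim, $\int|p_i'-p_i|\le2H(p_i,p_i')$ bounds $P_i'-P_i$. The polynomial $G$ transfers this bound to $M_i'-M_i$. Finally, $\mu=p_i(0)-\sigma_i(1/b)$, so Lemma 2 bounds $\mu'-\mu$. ∎

### Proof of Lemma 1

**The likelihood set.** Equip $\Theta$ with the maximum of the distances between the components $\mu,\beta_k,u_k$. Take an $N^{-2}$-net $\mathcal N\subseteq\Theta$ with $\log|\mathcal N|\le Cd\Lambda$. For parameters within distance $N^{-2}$ and $i\le N$, the hazards (1) differ uniformly by at most $C/N$. Their log-densities at $s$ thus differ by at most $C(1+s)/N$. Consequently $H^2\le\mathrm{KL}\le C/N$, and on $\mathcal E$ their log-likelihoods differ by at most $CB$.

For any adapted sequence of densities $f_i$, the product

$$
\prod_{i=0}^n\sqrt{f_i(\tau_i)/p_i(\tau_i)}\;e^{H^2(p_i,f_i)/2}
$$

is a supermartingale, because $\int\sqrt{f_ip_i}=1-H^2(p_i,f_i)/2$. We apply this to $f_i=p_i^\vartheta$ for each $\vartheta\in\mathcal N$, and to the Bayesian predictor

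$$
\bar p_i=\frac{\sum_{\vartheta\in\mathcal N}e^{\ell_{i-1}(\vartheta)}p_i^\vartheta}{\sum_{\vartheta\in\mathcal N}e^{\ell_{i-1}(\vartheta)}},\qquad\ell_{-1}=0 .
$$

By Ville's inequality and a union bound, with probability at least $1-\delta/3$ all these sequences satisfy

$$
\sum_{i=0}^nH^2(p_i,f_i)\le\sum_{i=0}^n\log\frac{p_i(\tau_i)}{f_i(\tau_i)}+Cd\Lambda\qquad(n\le N). \tag{16}
$$

On this event and $\mathcal E$, approximation by the net gives, for all $\theta'\in\Theta$ and a constant $C_1$,

$$
\sum_{i=0}^nH^2(p_i,p_i')\le2\big(\ell_n(\theta)-\ell_n(\theta')\big)+C_1d\Lambda. \tag{17}
$$

Define

$$
\mathcal L_n=\Big\{\theta'\in\Theta:\ \ell_n(\theta')\ge\max_\Theta\ell_n-C_1d\Lambda\Big\}.
$$

The left side of (17) is nonnegative, so $\theta\in\mathcal L_n$. For $\theta'\in\mathcal L_n$ it is at most $3C_1d\Lambda$. Lemma 4 then gives the bounds on $\mu'-\mu$ and $M'-M$ in (b). By (2),

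$$
\nu_{x_i}(b^j)=\sigma_i(b^j)-\sigma_{i-1}(b^je^{-b\tau_{i-1}}).
$$

The functions $b^je^{-b\tau}$ have $C^{2K-1}$ norms bounded uniformly in $\tau\ge0$. Lemma 2 gives $R(x_i)\le|M_i'-M_i|+C|M_{i-1}'-M_{i-1}|$, which completes (b). This inequality holds path by path, so the dependence of $x_i$ on the past plays no role.

**The predictions.** Let $\tilde\theta_i\in\mathcal N$ minimize $H(p_i^\vartheta,\bar p_i)$. Let $\tilde P_i$ and $\tilde M_i$ be the values of $P_i$ and $M_i$ under $\tilde\theta_i$. They are $\mathcal F_i$-measurable. Comparing with the net point nearest to $\theta$,

$$
H(p_i^{\tilde\theta_i},p_i)\le2H(\bar p_i,p_i)+CN^{-1/2}.
$$

On $\mathcal E$ we have

$$
\prod_{i=0}^n\bar p_i(\tau_i)=\frac1{|\mathcal N|}\sum_{\vartheta\in\mathcal N} e^{\ell_n(\vartheta)}\ge e^{\ell_n(\theta)-Cd\Lambda}.
$$

So (16) gives $\sum_{i\le n}H^2(p_i,\bar p_i)\lesssim d$. Lemma 4 now yields (c), together with $\|\tilde P-P\|_n^2\lesssim d$.

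**The moment tests.** With $\nabla G$ the Jacobian of $G$, define

$$
Y_i=\tilde M_i+\nabla G(\tilde P_i)\big(T(\tau_i)-\tilde P_i\big).
$$

On the $\mathcal F_i$-measurable event $\{L_i\le B\}$, Lemma 4 and Taylor's theorem give

$$
|Y_i|\lesssim1,\qquad\big|\mathbb E[Y_i\mid\mathcal F_i]-M_i\big|\lesssim|\tilde P_i-P_i|^2+1/N .
$$

On the events above, these biases sum to $\lesssim d$.

Let $X_i$ be a coordinate of $\mathbf 1\{L_i\le B\}(Y_i-\mathbb E[Y_i\mid\mathcal F_i])$, so that $|X_i|\le\Gamma_0$. For $w\in\mathcal W$, each $w_i$ is $\mathcal F_i$-measurable. By Hoeffding's lemma,

$$
\exp\Big(s\sum_{i=1}^nw_iX_i-\tfrac12s^2\Gamma_0^2\|w\|_n^2\Big)
$$

is a supermartingale for every real $s$. Apply Ville's inequality to all coordinates, all $w\in\mathcal W$ and all $s=\pm(\Gamma_0\sqrt j)^{-1}$ with $j\in\{1,\dots,N+1\}$. There are at most $(CN)^C$ cases. Taking $j=\lfloor\|w\|_n^2\rfloor+1$, we find that with probability at least $1-\delta/3$,

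$$
\Big|\sum_{i=1}^nw_iX_i\Big|\lesssim1+\|w\|_n\qquad\text{for all }w\in\mathcal W,\ n\le N .
$$

Adding the biases gives $\big|\sum_{i\le n}w_i(Y_i-M_i)\big|\le\Gamma(\|w\|_n+d)$ for a deterministic factor $\Gamma$. Define

$$
\mathcal C_n=\Big\{\theta'\in\mathcal L_n:\ \Big|\sum_{i=1}^nw_i(Y_i-M_i')\Big|\le\Gamma\big(\|w\|_n+d\big)\text{ for all }w\in\mathcal W\Big\}.
$$

Then $\theta\in\mathcal C_n$, and (d) follows from the triangle inequality. Finally, $c\le a_k'(x_n)\le A_{k,n}'\le\beta_+^2L_n$, which completes (a). The three events used have total failure probability at most $\delta$. ∎

**Lemma 5.** *Suppose $\theta,\theta'\in\Theta$ share $\mu$, and $R(x)\le R_0$ for every available session. Under a common policy, the laws of the data from $n$ sessions have Kullback–Leibler divergence at most $CnR_0^2$. In particular, $(\ast)$ holds.*

*Proof.* The function $b\mapsto e^{-bt}/b$ has $C^{2K-1}$ norm at most $Ce^{-\kappa t}$. Applying Lemma 2 to each past session gives $\sup_s|\lambda_i'(s)-\lambda_i(s)|\le CR_0L_i$. Therefore

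$$
\mathrm{KL}(p_i,p_i')=\int_0^\infty S_i\Big(\lambda_i\log\frac{\lambda_i}{\lambda_i'}-\lambda_i+\lambda_i'\Big)\le\int_0^\infty S_i\,\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'}\le CR_0^2L_i^2 .
$$

The common policy contributes nothing to the chain rule for the divergence, and Lemma 3 gives $\mathbb EL_i^2\le C$. This proves the bound. If $R_0\le c/\sqrt n$, Pinsker's inequality bounds the total variation distance by $1/2$, so every test has average error at least $1/4$. ∎
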